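# ASYMPTOTIC OPTIMALITY IN CLUSTER ANALYSIS WITHOUT SEPARATION: EQUIPROBABLE GAUSSIAN CLASSES WITH UNKNOWN COMMON COVARIANCE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An unclassified sample of size $n$ is drawn from $L$ equiprobable Gaussian classes in $R^N$. The means and the common covariance matrix are unknown and unrestricted. We prove that the plug-in rule based on the maximum likelihood estimator has error probability at most $(1+\delta)r_0+C_\delta LN\ln n/n$, where $r_0$ is the Bayes error and $C_\delta$ depends only on $\delta$. For any prescribed $\rho\le1/2$, a multistage rule attains error $(1+\delta)r_0+\delta\rho$ from $C_\delta LN\ln^4(LN/\rho)$ observations. For even $L$, $N\ge100$ and small $\delta$, order $LN$ observations are necessary even if they are classified. Both upper bounds follow from an inequality between classification error and the Hellinger distance of two mixtures, with a constant free of $L$ and $N$. Equal priors cannot be replaced by arbitrary known priors. The constants are not explicit, and computational efficiency is not claimed.

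KEY WORDS: cluster analysis; Fisher model; plug-in rule; admissible sample size; Gaussian correlation inequality

## 1. INTRODUCTION: MATHEMATICAL MODEL

How many unclassified observations are needed to classify almost as well as the Bayes rule? Kharin and Zhuk [1] measure this by the *δ-admissible sample size*, the size at which the error exceeds the Bayes error by at most a fraction $\delta$. They expand the error of the maximum likelihood plug-in rule at a fixed regular parameter, and evaluate the admissible size for two equiprobable Gaussian classes with known covariance. Such expansions give no guarantee when the classes are numerous or their means are close, since the Fisher information may then degenerate.

Later work has mostly assumed separation. As the separation grows, the exponent of the optimal error is known [2–4]. Chen and Yang [4] allow a slowly growing number of spherical classes and ask for results beyond the exponential scale. Davis, Díaz and Wang [5] treat two classes with unknown covariance from nearly linearly many observations. For spherical classes, the means can be recovered from polynomially many observations at separation of order $\sqrt{\ln L}$, but not at smaller order [6, 7]. Bounds that pass from the mixture density to its parameters deteriorate with $L$ or with the separation [8, 9].

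Closest in spirit is the work of Romanov, Bendory and Ordentlich [10]. They consider random means on a sphere, known spherical noise and vanishing Bayes error. They suggest that the Bayes error, rather than the minimal distance, governs the difficulty of learning.

This paper gives guarantees for every configuration of equiprobable classes, with unknown common covariance and at every level of the Bayes error. The sample size is $LN$ up to logarithms and a factor depending on $\delta$, even when this is far below the $N^2$ observations needed to estimate the density. The means need not be estimable. The main step shows that the mixture locates each class that has a non-negligible chance of being recognized. To our knowledge, the resulting uniform bounds are new even for known covariance.

We now fix the model. The number $L\ge2$ is known. A *Fisher model* $\vartheta=(\theta_1,\dots,\theta_L,\Sigma)$ consists of arbitrary points $\theta_i\in R^N$ and a positive definite matrix $\Sigma$. The class index $d^o$ is uniform on $S=\{1,\dots,L\}$. Given $d^o=i$, an observation has the density $\phi_i$ of $\mathcal N(\theta_i,\Sigma)$. The sample $X=(x_1,\dots,x_n)$ consists of independent observations from $f_\vartheta=L^{-1}\sum_i\phi_i$.

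## 2. PLUG-IN RULES AND MEASURES OF OPTIMALITY

The plug-in rule of $\vartheta$ is $d_\vartheta(x)=\arg\max_i\phi_i(x)$, with ties going to the smallest index. Class names cannot be learned from $X$, so the error of a rule $d$ is
$$r(d;\vartheta)=\min_\sigma \mathsf P\{\sigma(d(x))\ne d^o\},$$
where $\sigma$ ranges over the permutations of $S$. The Bayes error is $r_0=r_0(\vartheta)=r(d_\vartheta;\vartheta)$. For a rule built from $X$, put
$$r(n)=\mathsf E\,r(d(\cdot,X);\vartheta),\qquad \kappa(n)=(r(n)-r_0)/r_0 .$$
As in [1], a sample size is $\delta$-admissible if $\kappa(n)\le\delta$.

Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Let $\gamma$ and $\phi$ be the standard Gaussian measure and density, and $\Phi$ the normal distribution function. Matrix norms are the operator norm $\|\cdot\|$ and the Hilbert–Schmidt norm $\|\cdot\|_{HS}$. The letters $C,c_0$ denote positive absolute constants that may change from line to line. We use four known facts.

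**(G1)** Convex sets $K_i$ symmetric about the origin satisfy $\gamma(\bigcap_i K_i)\ge\prod_i\gamma(K_i)$ (Royen [11]).

**(G2)** Let $z_+,z_-$ be jointly Gaussian, each standard, with symmetric positive semidefinite cross-covariance. Then $\mathsf P\{z_+,z_-\in K\}\ge\gamma(K)^2$ for every measurable $K$. Indeed, they are independent and identically distributed given a common component.

**(G3)** Let $\psi$ be the density of $\mathcal N(t,\Sigma)$ and $x=|t|+\|\Sigma-I\|_{HS}$. The total variation distance between $\phi$ and $\psi$ lies between $c_0\min(1,x)$ and $C\min(1,x)$ [12]. If $0<\eta\le1$ and $x\le c_0\eta$, Bernstein's inequality for the quadratic polynomial $\ln(\psi/\phi)$ gives
$$\int(\phi-(1+\eta)\psi)_++\int(\psi-(1+\eta)\phi)_+\le4e^{-c_0\eta/x}.\tag{1}$$

**(G4)** On a class of sets of VC dimension $v$, frequencies and probabilities differ uniformly by at most $\varepsilon$, except with probability $e^{-c_0n\varepsilon^2}$, provided $n\varepsilon^2\ge Cv$ [13].

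## 3. SMALL VALUES OF SUMS OF LIKELIHOOD RATIOS

In high dimension, many distant classes might conceivably add up to an imitation of a nearby one. This section excludes that possibility. If their total likelihood ratio is bounded with positive probability, then it is also small with positive probability.

**Lemma 1.** *For $c,\eta\in(0,1)$ there are $D,\varepsilon,c'>0$ with the following property in every dimension. Let $K$ be symmetric and convex, with $\gamma(K)\ge c$. Let $R=\sum_jY_j$ be a finite sum, where $Y_j(v)=a_j\cosh\langle v,u_j\rangle$ and $a_j>0$, and suppose $R\le1$ on $K$. Call $(j,v)$ regular if $|u_j|\ge D$ and $|\langle v,u_j\rangle|\le\frac34|u_j|^2$. If*
$$\sum_j\int_KY_j\,\mathbf 1\{(j,v)\text{ is not regular}\}\,d\gamma\le\varepsilon,\tag{2}$$
*then $\gamma(K\cap\{R\le\eta\})\ge c'$.*

*Proof.* Put $\varepsilon=c\eta/15$. Call a symmetric convex set *large* if its measure is at least $c^2/2$. By (G1), it suffices to find a bounded number of large sets on whose intersection with $K$ we have $R\le\eta$.

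If $g\ge0$ is even and convex with $\int_Kg\,d\gamma\le\varepsilon$, then $K\cap\{g\le2\varepsilon/c\}$ is large by Markov's inequality. Apply this to the sum of the terms with $|u_j|<D$, and discard those terms.

Choose $\tau\ge2$ with $32e^{1-\tau/4}\le\varepsilon$, and put $\mu=ce^{-\tau}/8$. The number $D\ge\tau$ will be chosen last. Shell $k$ consists of the indices with $\tau^k\le|u_j|<\tau^{k+1}$. Let $R_k$ be the sum over this shell and $\mu_k=\int_KR_k\,d\gamma$. The shell is *heavy* if $\mu_k>\mu$ and *light* otherwise. Since $\sum\mu_k\le1$, there are at most $1/\mu$ heavy shells.

*Light shells.* Order the indices in the light shells of one parity by increasing $|u_j|$, and let $S_j$ be the partial sums of their $Y_j$. For $j$ in shell $k$, let $B_j$ be the set of $v\in K$ with
$$0\le\langle v,u_j\rangle\le\tfrac34|u_j|^2,\qquad R_k(v)\le e^{-\tau}.$$
For $v\in B_j$ put $v'=v+\tau u_j/|u_j|^2$. Then
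$$Y_j(v')\ge\tfrac12e^\tau Y_j(v),\qquad \phi(v')\ge e^{-3\tau/4-1}\phi(v),\qquad S_j(v')\le1+e<4 .$$
For the last bound, the shift multiplies $Y_l$ by at most $e^{\tau|u_l|/|u_j|}$. This is at most $e^\tau$ for the terms of $S_j$ in shell $k$, and at most $e$ for those in lower shells of the same parity. Hence
$$\int_{B_j}Y_j\,d\gamma\le2e^{1-\tau/4}\int Y_j\mathbf 1\{S_j\le4\}\,d\gamma .$$
Now $\sum_jY_j\mathbf 1\{S_j\le4\}\le4$. Summing over both signs of $\langle v,u_j\rangle$ and both parities, and using (2), we get
$$\sum_{k\text{ light}}\int_KR_k\mathbf 1\{R_k\le e^{-\tau}\}\,d\gamma\le2\varepsilon.\tag{3}$$

Divide the light shells into at most $1+1/\mu$ groups, each with $\sum\mu_k\le2\mu$. For the sum $T$ over a group, put $\nu_T=\int_KT\mathbf 1\{T\le e^{-\tau}\}\,d\gamma$. The parts of $K$ where $T>e^{-\tau}$ and where $4\nu_T/c<T\le e^{-\tau}$ each have measure at most $c/4$. Thus $K\cap\{T\le4\nu_T/c\}$ is large. By (3), the light shells contribute at most $8\varepsilon/c$ on the intersection of these sets.

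*Heavy shells.* Put $\bar Y_j=\min\{Y_j,\ a_j\cosh(\frac34|u_j|^2)\}$. The function $\sum_j(Y_j-\bar Y_j)$ is even and convex, so by (2) it is at most $2\varepsilon/c$ on a large set.

Choose $\sigma\ge1$ with $e^{\sigma^2/10}\ge10/(\mu\varepsilon)$. For a heavy shell $k$ put
$$s=\sigma\tau^{-k},\qquad\lambda=\sqrt{1-s^2},\qquad\sigma_j=s|u_j|\in[\sigma,\tau\sigma].$$
Since $s\le\tau\sigma/D$, we can choose $D$ so that $\lambda\ge7/8$ and $2s(\tau\sigma+1)\le c^2/4$.

For $g\in R^N$, the set $K_g=\{v:\lambda v\pm sg\in K\}$ is symmetric and convex. On it,
$$\sum_ja_j\cosh(\lambda\langle v,u_j\rangle)\cosh(s\langle g,u_j\rangle)\le1 .$$
Also $a_j\cosh(\lambda\langle v,u_j\rangle)\ge e^{-0.4\sigma_j^2}\bar Y_j(v)$, because $\frac34(1-\lambda)\le0.4s^2$. Therefore, on $K_g$,
$$\sum_{j\text{ in shell }k}\bar Y_j(v)\,\xi_j(g)\le1,\qquad \xi_j(g)=e^{-0.4\sigma_j^2}\cosh(s\langle g,u_j\rangle)\,\mathbf 1\{s|\langle g,u_j\rangle|\le\sigma_j^2\}.\tag{4}$$

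Let $\chi(g)=(\gamma(K_g)-c^2/2)_+$. By (G2), $\int\chi\,d\gamma\ge c^2/2$. Translating a convex set by $y$ changes its indicator by at most $2|y|/\sqrt{2\pi}$ in $L^1(\gamma)$, as one sees on lines parallel to $y$. Hence $\chi$ is $2s$-Lipschitz.

Draw $g$ from the density proportional to $\chi\phi$. Then $K_g$ is large. By the Lipschitz bound and the choice of $D$, every one-dimensional marginal of $g$ has density at least $\phi(x)/2$ for $|x|\le\tau\sigma$. Consequently
$$\mathsf E\xi_j\ge\tfrac12e^{\sigma_j^2/10}\left(\tfrac12-\Phi(-2\sigma_j)\right)\ge\frac2{\mu\varepsilon},\qquad 0\le\xi_j\le e^{\tau^2\sigma^2}.$$

Take $m$ independent draws $g_1,\dots,g_m$, and call $j$ exceptional if $m^{-1}\sum_i\xi_j(g_i)<1/(\mu\varepsilon)$. By Chebyshev's inequality, for some $m=m(c,\eta)$ each $j$ is exceptional with probability at most $\varepsilon$. Fix draws for which the exceptional $Y_j$ have total integral at most $\varepsilon\mu_k$ over $K$. By (4), the remaining $\bar Y_j$ of the shell sum to at most $\mu\varepsilon$ on $\bigcap_iK_{g_i}$. The exceptional terms of all heavy shells sum to at most $2\varepsilon/c$ on one more large set.

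We have used at most $5+(m+1)/\mu$ large sets, including $K$. On their intersection, $R\le14\varepsilon/c+\varepsilon\le\eta$. □

The next lemma removes the symmetry and allows the covariance to differ from $I$. Write $\mathrm{KL}(\psi)=\int\psi\ln(\psi/\phi)$.

**Lemma 2.** *For $c,\eta\in(0,1)$ and $M\ge1$ there are $D_1,c_1>0$ with the following property in every dimension. Let $\psi_j$ be finitely many densities $\mathcal N(t_j,\Sigma)$, with $\Sigma\preceq2I$ and $\mathrm{KL}(\psi_j)\ge D_1$. Put $R=\sum_j\psi_j/\phi$. If $K$ is convex and $\gamma(K\cap\{R\le M\})\ge c$, then $\gamma(K\cap\{R\le\eta\})\ge c_1$.*

*Proof.* Take $D,\varepsilon,c'$ from Lemma 1 for the parameters $c^2/4$ and $\eta/(8M)$. We will choose $\omega_0\le1/4$ small in terms of these numbers and $c$, and then $D_1$ large. Put
$$\ell_j=\ln(\psi_j/\phi),\quad A=\Sigma-I,\quad q_0(x)=x^TAx-\operatorname{tr}A,\quad\omega^2=\frac{\omega_0}{1+\|A\|_{HS}} .$$
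Let $J=\frac12(\operatorname{tr}A-\ln\det\Sigma)$. Then $\mathrm{KL}(\psi_j)=J+|t_j|^2/2$ and $J\ge\|A\|_{HS}^2/8$. Direct substitution gives
$$z^T\Sigma\nabla\ell_j(z)-\operatorname{tr}A=\ell_j(z)+\tfrac12|\Sigma^{1/2}\nabla\ell_j(z)|^2+\tfrac12q_0(z)-J.\tag{5}$$

Let $w\sim\mathcal N(0,I-\omega^2\Sigma)$ and $v\sim\gamma$ be independent, and put $z_\pm=w\pm\omega\Sigma^{1/2}v$. These vectors satisfy the assumptions of (G2). Since $\ell_j$ is quadratic,
$$\tfrac12\big(R(z_+)+R(z_-)\big)=e^{\omega^2q_0(v)/2}\,T_w(v),\qquad T_w(v)=\sum_ja_j\cosh\langle v,u_j\rangle,$$
where $u_j=\omega\Sigma^{1/2}\nabla\ell_j(w)$ and $a_j=\exp(\ell_j(w)+\omega^2\operatorname{tr}A/2)$.

Let $\mathcal A$ be the event that $|q_0(v)|$, $|q_0(z_+)|$, $|q_0(z_-)|$ and $|Av|$ are all at most $\omega^{-2}$. By Chebyshev's inequality, $\mathsf P(\mathcal A^c)\le7\omega_0^2$. The set
$$K^w=\{v:z_\pm\in K,\ T_w(v)\le2M\}$$
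is symmetric and convex. By (G2), $\mathsf E\gamma(K^w)\ge c^2-7\omega_0^2\ge c^2/2$.

We bound the expected irregular mass
$$\iota=\mathsf E\sum_ja_j\cosh\langle v,u_j\rangle\,\mathbf 1\{v\in K^w,\ (j,v)\text{ is not regular}\}.$$
The event $\mathcal A^c$ contributes at most $14M\omega_0^2$. Write $z=z_+$. On $\mathcal A\cap\{v\in K^w\}$ we have $R(z)\le8M$. By the symmetry $v\mapsto-v$, the contribution of $\mathcal A$ is at most
$$4\,\mathsf E\Big[\mathbf 1\{R(z)\le8M\}\sum_je^{\ell_j(z)}\,\mathsf P\{\mathcal A,\ \langle v,u_j\rangle\ge0,\ (j,v)\text{ is not regular}\mid z\}\Big].\tag{6}$$

Fix $j$ and $z$ with $R(z)\le8M$. Put $p=\omega\Sigma^{1/2}\nabla\ell_j(z)=u_j+\omega^2Av$. Given $z$, the vector $v$ has mean $\omega\Sigma^{1/2}z$ and covariance at most $I$. So, except with conditional probability $\omega_0^2$,
$$\langle v,p\rangle\le\omega^2z^T\Sigma\nabla\ell_j(z)+|p|/\omega_0 .$$
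When this holds together with $\mathcal A$, identity (5) gives
$$|u_j-p|\le1,\qquad\langle v,u_j\rangle\le\tfrac12|p|^2+|p|/\omega_0+\ln(8M)+2-\omega^2J.\tag{7}$$

Suppose also that $\langle v,u_j\rangle\ge0$. By (7), the pair is regular once $|p|$ exceeds a constant $p_0(\omega_0,M,D)$. If $|p|\le p_0$, then (7) bounds $\omega^2J$, and hence $J$, independently of $D_1$. In that case $\omega^{-1}$, $\|\Sigma^{-1}\|$ and $\|I-\Sigma^{-1}\|_{HS}$ are bounded too, while $|t_j|^2\ge2(D_1-J)$. Since
$$\nabla\ell_j(z)=\Sigma^{-1}t_j+(I-\Sigma^{-1})z,$$
the condition $|p|\le p_0$ forces $|(I-\Sigma^{-1})z|$ above a level that tends to infinity with $D_1$. This event does not depend on $j$, and it has probability at most $\omega_0^2$ for large $D_1$. Thus (6) is at most $64M\omega_0^2$, and $\iota\le80M\omega_0^2$.

With probability at least $c^2/4$ we have $\gamma(K^w)\ge c^2/4$. For small $\omega_0$, Markov's inequality now shows that Lemma 1 applies to $K^w$ and $T_w/(2M)$ with probability at least $c^2/8$. So, with probability at least $c^2c'/8$, we have $z_+\in K$ and $T_w(v)\le\eta/4$. On $\mathcal A$ this implies $R(z_+)\le\eta$. Taking $7\omega_0^2\le c^2c'/16$ proves the lemma with $c_1=c^2c'/16$. □

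## 4. OPTIMALITY OF PLUG-IN RULES FROM A CLOSE MIXTURE

**Lemma 3.** *For $c,\zeta\in(0,1)$ and $M\ge1$ there is $\varepsilon>0$ with the following property in every dimension. Let $F=\sum_i\phi_i$ and $G=\sum_j\psi_j$ be finite sums of densities $\mathcal N(\theta_i,I)$ and $\mathcal N(t_j,\Sigma)$, with $\theta_1=0$. Suppose that*
$$\gamma\{F\le M\phi\}\ge c,\qquad\int\Big(\frac{F-G}{F+G}\Big)^2d\gamma\le\varepsilon .$$
*Then $\|\Sigma-I\|_{HS}\le\zeta$. Moreover, for some $a\in(0,\zeta]$, the ball $|x|\le a$ contains equally many $\theta_i$ and $t_j$, counted with multiplicity, and none of these means has norm in $(a,12a]$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\varepsilon\to0$, possibly in varying dimensions. We suppress its index and pass to subsequences freely. Put $R=F/\phi\ge1$, $R'=G/\phi$ and $K=\{R\le M\}$. Then $K$ is convex, and $R'/R\to1$ in $\gamma$-probability.

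*Step 1: restriction to a line.* Let $e$ be a unit vector and let $B\subset K$ have measure bounded away from zero. There are a fixed $l>0$ and points $z_0\in B$ such that the segment $z_0+xe$, $|x|\le l$, lies in $K$ and $R'/R\to1$ in Lebesgue measure on it. Indeed, the points of $K$ whose segment leaves $K$ have measure at most $l$. Bounded translations of $\gamma$ preserve convergence in probability, so Fubini's theorem gives the second property.

On this segment,
$$R=\int e^{xy}\nu(dy),\qquad R'=e^{\alpha x^2/2}\int e^{xy}\nu'(dy),\qquad\alpha=1-e^T\Sigma^{-1}e .$$
Here $\nu$ has mass $\phi_i(z_0)/\phi(z_0)$ at $\langle e,\theta_i\rangle$, and $\nu'$ has mass $\psi_j(z_0)/\phi(z_0)$ at $\langle e,\Sigma^{-1}t_j+(I-\Sigma^{-1})z_0\rangle$.

Suppose $\alpha\to\alpha_\infty\ge0$. Since $R\le M$ on the segment, we may assume that $\nu$ converges weakly to some $\nu_\infty$, and the Laplace transforms then converge on $(-l,l)$. Convex functions that converge in measure to a continuous limit converge at interior points. Thus the transforms of $\nu'$ converge too. By the continuity theorem, $\nu'$ has a weak limit $\nu'_\infty$, and
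$$\nu_\infty=\nu'_\infty*\mathcal N(0,\alpha_\infty).\tag{8}$$
But $\nu_\infty(\{0\})\ge1$, so $\alpha_\infty=0$. Taking for $e$ a leading eigenvector of $\Sigma$ shows that $\limsup\|\Sigma\|\le1$.

*Step 2: the operator norm.* Apply Lemma 2 to $R'$ with $\eta=1/2$. Since $R'/R\to1$ and $R\ge1$, some $\psi_j$ has bounded $\mathrm{KL}(\psi_j)$. Hence $|t_j|$, $\|\Sigma-I\|_{HS}$ and $\|\Sigma^{-1}\|$ are bounded. The logarithm of $\psi_j/\phi$ is then bounded in probability under both laws, so they are mutually contiguous.

It follows that the assumptions of Step 1 hold, with other constants, when $F$ and $G$ are exchanged and $\psi_j$ is made standard. Thus $\limsup\|\Sigma^{-1}\|\le1$, and $\|\Sigma-I\|\to0$.

Let $\psi_0$ be the density of $\mathcal N(0,\Sigma)$ and $q=\ln(\psi_0/\phi)$. This law is also mutually contiguous with $\gamma$.

*Step 3: the means near zero.* For each fixed $D$, the number of means of norm at most $D$ is bounded. Indeed, by contiguity each of their densities has integral bounded below over $K\cap\{R'\le2M\}$, and the integrals sum to at most $3M$. We may therefore assume that the ordered norms in each family converge in $[0,\infty]$. Let $m\ge1$ and $m'\ge0$ be the numbers of zero limits in the two families.

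It suffices to prove that $m=m'$ and $\|\Sigma-I\|_{HS}\to0$. We can then take $a\le\zeta$ below one thirteenth of the least non-zero limit.

Let $R_D,R'_D$ be the parts of $R,R'$ from the means of norm greater than $D$. We claim that for fixed $D,\eta>0$, on $K$ outside a set of vanishing measure,
$$m\le m'e^q+R'_D+\eta,\qquad m'e^q\le m+R_D+\eta.\tag{9}$$

The means $u$ of norm at most $D$ are boundedly many. A random direction in their span therefore gives a unit vector $e$ with $|\langle e,u\rangle|\ge c_D|u|$ for all of them, where $c_D>0$ is fixed. Suppose (9) fails on a set $B$ of measure bounded away from zero. After shrinking $B$, we may assume that, uniformly on it:

- $q$ is bounded and $\langle e,(I-\Sigma^{-1})z\rangle\to0$;
- $\phi_i/\phi\to1$ and $\psi_j/\psi_0\to1$ for the means tending to zero.

Apply Step 1. Now $\alpha\to0$, so $\nu_\infty=\nu_\infty'$ by (8). Take a small continuity interval around zero that excludes the atoms from the non-vanishing means of norm at most $D$. Up to $o(1)$, its $\nu$-mass lies between $m$ and $m+R_D(z_0)$. Its $\nu'$-mass lies between $m'e^{q(z_0)}$ and $m'e^{q(z_0)}+R'_D(z_0)$. The two masses have the same limit, which contradicts the failure of (9).

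Lemma 2 with $\eta=1/4$, together with the first inequality in (9), now gives $m'\ge1$.

*Step 4: the Hilbert–Schmidt norm.* Fix $\eta<1/2$. For a large constant $M'$, the convex set $K_0=K\cap\{G\le M'\psi_0\}$ has measure bounded away from zero. By Lemma 2 with covariance $I$, so does the convex set $K_1=K_0\cap\{R_{D'}\le\eta\}$ for a suitable $D'$. Apply that lemma again in coordinates in which $\psi_0$ is standard. For some $D\ge D'$, the set
$$K_2=K_1\cap\{e^{-q}R'_D\le\eta\}$$
has measure bounded away from zero. It is convex, because each $\psi_j/\psi_0$ is convex. By (9), on $K_2$ outside a set of vanishing measure,
$$|q-\ln(m/m')|\le3\eta.\tag{10}$$

The Hessian of $q$ is $Q=I-\Sigma^{-1}$. Let $Q_1\succeq0$ be its positive or its negative part, assumed non-zero, and put $H=Q_1/(2\|Q_1\|_{HS})$. Take independent $w\sim\mathcal N(0,I-H)$ and $v\sim\gamma$, and put $z_\pm=w\pm H^{1/2}v$.

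By (G2), both $z_\pm$ lie in $K_2$ with probability bounded away from zero, and then so does $w$. The law of $w$ is contiguous to $\gamma$. Thus (10) holds at all three points with probability bounded away from zero, and then
$$|v^TH^{1/2}QH^{1/2}v|=|q(z_+)+q(z_-)-2q(w)|\le12\eta .$$
This quadratic form has mean $\pm\|Q_1\|_{HS}/2$ and variance at most $\|Q\|^2/2\to0$. Hence $\limsup\|Q_1\|_{HS}\le24\eta$.

Since $\eta$ is arbitrary, $\|\Sigma-I\|_{HS}\to0$. Then $q\to0$ in probability, and (10) gives $m=m'$. □

**Theorem 1.** *For each $\delta\in(0,1)$ there is $C_\delta$ such that, for all $L,N$ and any two Fisher models $\vartheta,\vartheta'$ with $L$ equiprobable classes in $R^N$,*
$$\max\{r(d_{\vartheta'};\vartheta),\ r_0(\vartheta')\}\le(1+\delta)\,r_0(\vartheta)+C_\delta\,h^2(f_\vartheta,f_{\vartheta'}).\tag{11}$$
*The covariance matrices of the two models may differ.*

*Proof.* It is enough to obtain the factor $1+C\delta$ for small $\delta$. Let $\phi_i,\psi_i$ be the class densities and $V_i,V_i'$ the decision regions of the two models. Put $F=\sum\phi_i$, $G=\sum\psi_i$ and $\Delta=Lh^2(f_\vartheta,f_{\vartheta'})$. Also put
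$$W=Lr_0(\vartheta)=\sum_i\int_{V_i^c}\phi_i=\sum_i\int_{V_i}(F-\phi_i),$$
and define $W'$ in the same way for $\vartheta'$.

Let $\zeta$ be small in terms of $\delta$. Take $\varepsilon$ from Lemma 3 with $c=\delta$ and $M=1+1/\delta$. Call class $i$ of $\vartheta$ *visible* if $\int_{F\le M\phi_i}\phi_i\ge\delta$, and *fitted* if $\int\phi_i(F-G)^2/(F+G)^2\le\varepsilon$. Use the symmetric definitions for $\vartheta'$. Since $\int(F-G)^2/(F+G)\le2\Delta$, at most $2\Delta/\varepsilon$ classes are not fitted.

*Matching.* Lemma 3 applies, after an affine transformation, at every visible fitted class of either model. If there is such a class, the two Mahalanobis norms differ by at most a factor of 2. In the norm of $\vartheta$, the mean of each such class is then the centre of a ball of radius $a\le2\zeta$ with two properties. It contains equally many means of the two models, and no mean lies at distance in $(a,3a]$ from its centre.

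By the triangle inequality, the sets of means in these balls are nested or disjoint. Match the means within each maximal set. Relabel so that the matched pairs are $(i,i)$, $i\in S_1$, and put $U=S\setminus S_1$. Every visible fitted class is matched. For each matched pair, the quantity $x$ of (G3) is at most $C\zeta$.

*Unmatched classes.* An invisible class satisfies $\int_{V_i}\phi_i\le\delta+\delta\int_{V_i}(F-\phi_i)$. Put $u=\sum_{i\in U}\int_{V_i}\phi_i$, and define $u'$ similarly. Then
$$|U|\le W+u,\qquad u\le\delta|U|+\delta W+2\Delta/\varepsilon .$$
Therefore
$$u\le4\delta W+4\Delta/\varepsilon,\qquad u'\le4\delta W'+4\Delta/\varepsilon.\tag{12}$$

*Matched classes.* Put $\lambda=1+\delta$ and
$$b=\sum_{i\in S_1}\int\big[(\phi_i-\lambda\psi_i)_++(\psi_i-\lambda\phi_i)_+\big],\qquad Z=\sum_{i\in S_1}h^2(\phi_i,\psi_i).$$
By (G3), each $h^2(\phi_i,\psi_i)$ is at least $c_0x^2$, whereas the bound (1) is $o(x^2)$. So $b\le\delta Z$ when $\zeta$ is small.

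On the disjoint sets $V_i\cap V_i'$ use
$$|\sqrt{\phi_i}-\sqrt{\psi_i}|\le\sqrt{F-\phi_i}+\sqrt{G-\psi_i}+|\sqrt F-\sqrt G| .$$
Outside $V_i$ use $(\sqrt{\phi_i}-\sqrt{\psi_i})^2\le\lambda\phi_i+(\psi_i-\lambda\phi_i)_+$, and outside $V_i'$ use the symmetric bound. This gives $Z\le3(W+W'+\Delta)+\lambda(W+W')+b$. Hence
$$b\le10\delta(W+W'+\Delta).\tag{13}$$

Finally, count the unmatched classes as wholly misclassified:
$$L\,r(d_{\vartheta'};\vartheta)\le|U|+\lambda\sum_{i\in S_1}\int_{(V_i')^c}\psi_i+b\le\lambda(W'+u')+b .$$
Symmetrically, $W'\le L\,r(d_\vartheta;\vartheta')\le\lambda(W+u)+b$. Substituting (12) and (13) bounds first $W'$, and then $L\,r(d_{\vartheta'};\vartheta)$, by $(1+C\delta)W+C_\delta\Delta$. □

## 5. OPTIMALITY OF THE RULE BASED ON ML-ESTIMATES

Let $\hat\vartheta$ maximize $\prod_sf_\vartheta(x_s)$ over all Fisher models. A maximizer exists almost surely when $n\ge L+N$. Indeed, every division of the sample into at most $L$ groups then has a non-singular within-group scatter matrix, which confines $\Sigma$ to a compact set. The means may be projected onto the convex hull of the sample.

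**Theorem 2.** *For each $\delta\in(0,1)$ there is $C_\delta$ such that, for every Fisher model with equiprobable classes and every $n\ge L+N$, the rule $d_{\hat\vartheta}$ satisfies*
$$r(n)\le(1+\delta)r_0+C_\delta\frac{LN\ln n}{n},\qquad \mathsf E|r_0(\hat\vartheta)-r_0|\le\delta r_0+C_\delta\frac{LN\ln n}{n}.$$

*Proof.* We may assume that $n\ge CLN\ln n$ with a large $C$, and, by affine equivariance, that $\Sigma=I$ and $\theta_1=0$. We first reduce the dimension and then use bracketing, as in [14].

*Reduction.* Let $\mathcal V$ be the span of the true means. Choose a subspace $\mathcal E\supset\mathcal V$ of dimension $k=\min(N,2L)$ containing all $\hat\Sigma^{-1}(\hat\theta_j-\hat\theta_1)$. In the estimated model, the conditional density $\hat p$ of $x_{\mathcal E^\perp}$ given $x_{\mathcal E}$ is the same for all classes. The product of $\hat p$ and the true marginal density on $\mathcal E$ is again the density of a Fisher model. By maximality, the estimated marginal on $\mathcal E$ has likelihood at least that of the true marginal. Passing to these marginals preserves both Bayes errors and the error of $d_{\hat\vartheta}$.

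Use coordinates $y=(x_{\mathcal V},O^Tx)\in R^k$, where $O$ has orthonormal columns in $\mathcal V^\perp$. For fixed $O$, the density $f_*$ of $y$ does not depend on $O$. Let $g$ be the estimated marginal and $P$ the inverse of its class covariance matrix. We will prove that, for $u>0$,
$$\mathsf P\{h^2(f_*,g)>C(LN\ln n+u)/n\}\le Ce^{-u}.\tag{14}$$
Theorem 1, applied in both directions, then gives both assertions.

*Bounds on $P$.* Except with probability $Ce^{-c_0n}$, the following two statements hold.

- The noise vectors satisfy $\sum_s|z_s|^2\le2nN$, and so $|z_s|\le n$.
- Any $L$ parallel slabs of width $1/(2L)$ contain at most half of the sample.

The second follows from (G4): such a union has probability at most $0.2$, and these unions have VC dimension at most $CLN\ln(2L)$. Take the slabs around the estimated means, orthogonal to a leading eigenvector of $P$. The likelihood comparison gives
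$$\tfrac12\ln\det P-\|P\|/(64L^2)\ge-\ln L-N .$$
Hence $\det P\ge L^{-2}e^{-2N}$ and $\|P\|\le n^4$.

*Brackets.* Put $\varepsilon=n^{-3}$. The set of symmetric matrices between $(1-\varepsilon/3)P$ and $(1+\varepsilon/3)P$ has volume $(\det P)^{(k+1)/2}(\varepsilon/3)^{k(k+1)/2}$ times that of the unit ball of the operator norm. A packing argument gives a deterministic family of $e^{CLN\ln n}$ matrices, one of which satisfies $(1-\varepsilon)P'\preceq P\preceq(1+\varepsilon)P'$.

Approximate $O$ within $n^{-7}$ by a matrix $O'$ of the same kind, from a deterministic net of size $e^{CLN\ln n}$. Write $|y|_P^2=y^TPy$. The corresponding projected observations satisfy $|y_s-y_s'|_{P'}\le\varepsilon$ and $\prod f_*(y_s)\ge e^{-1}\prod f_*(y'_s)$.

Consider a class density $\psi_j$ of $g$.

- If its mean is within $P$-distance $n^4$ of a true mean, round it to accuracy $\varepsilon$ in the $P'$-norm. There are at most $L(Cn^7)^k$ choices. Let $\bar\psi_j$ be $1+Ck\varepsilon$ times the Gaussian density with the rounded mean and inverse covariance $(1-\varepsilon)^2P'$. Then $\psi_j(y)\le\bar\psi_j(y')$ whenever $|y-y'|_{P'}\le\varepsilon$.
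- Otherwise put $\bar\psi_j=n^{-2}f_*$. Each $y_s$ is within $P$-distance $n^3$ of a true mean, and $f_*(y_s')\ge(2\pi)^{-k/2}L^{-1}e^{-n^2/2}$. So again $\psi_j(y_s)\le\bar\psi_j(y'_s)$.

The average $\bar g$ of the $\bar\psi_j$ satisfies $\int(\bar g-g)_+\le Cn^{-2}$. Therefore
$$\int\sqrt{f_*\bar g}\le1-\tfrac12h^2(f_*,g)+C/n,\qquad\prod_s\frac{\bar g(y_s')}{f_*(y_s')}\ge e^{-1}.$$
For a fixed pair $(O',\bar g)$, the second inequality has probability at most $e^{1/2}(\int\sqrt{f_*\bar g})^n$. There are $e^{CLN\ln n}$ pairs. A union bound, together with $h^2\le2$, proves (14). □

**Corollary.** *If $LN\ln n/n\to0$, the maximum likelihood plug-in rule satisfies $\sup_\vartheta\,(r(n)-r_0)\to0$. The supremum is over all Fisher models with $L$ equiprobable classes in $R^N$, and both $L$ and $N$ may grow with $n$.*

## 6. THE ADMISSIBLE SAMPLE SIZE

Theorem 2 makes $\kappa(n)$ small once $n/\ln n$ is large compared with $LN/r_0$. This is wasteful when the overlap is small. We now replace $1/r_0$ by a power of its logarithm, by refitting only the classes that cause errors.

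**Theorem 3.** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. Given $L,N$ and $\rho\in(0,1/2]$, there is a rule using at most $C_\delta LN\ln^4(LN/\rho)$ unclassified observations such that*
$$r(n)\le(1+\delta)r_0+\delta\rho\tag{15}$$
*for every Fisher model with equiprobable classes. In particular, $\kappa(n)\le2\delta$ whenever $r_0\ge\rho$.*

*Proof.* It suffices to prove (15) with $C\delta$ in place of $\delta$, for $\delta\le1/10$. In the proof, $C_\delta$ is the constant of Theorem 1. Choose $\eta$ small in terms of $\delta$, and then $\alpha$ small in terms of both. Put
$$\ell=\ln(LN/\rho),\quad\varepsilon=\alpha/\ell,\quad\beta=\alpha^2e^{-2\ell},\quad m=\lceil\alpha^{-3}N\ell^3\rceil,\quad n_1=Lm .$$
We use $O(\ell)$ independent blocks of $n_1$ observations. We exclude $O(L\ell)$ events, each of probability $O(\beta)$ given the preceding blocks. Their total probability is at most $\delta\rho$. The analysis is written in coordinates with $\Sigma=I$.

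*Initial rule.* Compute $\hat\vartheta$ from one block. By (14), we may assume $C_\delta h^2(f_*,g)\le\delta\varepsilon/4$. If $r_0(\hat\vartheta)>\varepsilon$, output $d_{\hat\vartheta}$. Theorem 1 then gives $r_0\ge\varepsilon/2$ and error at most $(1+2\delta)r_0$. Otherwise it gives $r_0\le2\varepsilon$ and error at most $3\varepsilon$.

In the second case we show how to turn a rule $d$ of error $r\le3\varepsilon$ into a rule of error
$$r_{\rm new}\le(1+2\delta)r_0+\delta r+\delta\min(\rho,\varepsilon).\tag{16}$$
This is again at most $3\varepsilon$, so $\lceil\ell\rceil+1$ rounds prove the theorem. Each round uses three blocks. Label the regions $V_i$ of $d$ optimally, and put $e_i=\int|Lf_\vartheta\mathbf 1_{V_i}-\phi_i|$. Then $\sum e_i=2Lr$.

*Means.* Let $s_i$ be a point of greatest half-space depth [15] among the observations of the first block in $V_i$. If $e_i\le1/50$, this region receives at least $m/2$ observations, and their law is within $2e_i$ of $\phi_i$ in total variation. By (G4), $\theta_i$ has empirical depth at least $\frac12-2e_i-\varepsilon$. So $s_i$ has depth at least $\frac12-4e_i-2\varepsilon$ under $\phi_i$. For all $i$ it follows that
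$$\min(1,|s_i-\theta_i|)\le C(e_i+\varepsilon).\tag{17}$$

*Covariance.* By (17), the residuals $x-s_{d(x)}$ in the second block have a law within $C\varepsilon$ of $\gamma$ in total variation. Consider the sets $\{y:y^TQy\le a\}$ with $Q$ symmetric of rank at most $2L$. They are described by a cubic polynomial in $O(LN)$ parameters, so their VC dimension is $O(LN)$ [16].

Choose $\hat\Sigma$ to minimize, within $\varepsilon$, the largest discrepancy on these sets between $\mathcal N(0,\hat\Sigma)$ and the residuals. The class contains the set on which one centred Gaussian density of a $2L$-dimensional linear image exceeds another. By (G4), the images of $\mathcal N(0,\hat\Sigma)$ and $\gamma$ under any linear map of rank at most $2L$ are therefore within $C\varepsilon$ in total variation. In particular, $\|\hat\Sigma-I\|\le C\varepsilon$.

*Candidates.* In the Mahalanobis norm of $\hat\Sigma$, take an $\varepsilon$-net $\mathcal T$ of the balls of radius $3\sqrt N$ around the observations of the first block. Except with probability $Le^{-c_0m}$, these balls contain all the $\theta_i$. The net can be chosen so that
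$$\Lambda=\ln(L|\mathcal T|/\beta)\le CN\ell\ln(1/\alpha).$$
A candidate is a tuple $t$ with $t_i\in\{s_i\}\cup\mathcal T$. Let $f_t$ be the mixture with means $t_i$ and covariance $\hat\Sigma$, and let $k(t)=\#\{i:t_i\ne s_i\}$. Put
$$\operatorname{pen}(t)=\Lambda k(t)+\eta n_1\|f_t-f_s\|_1 .$$
Note that $\sum_{t\ne s}e^{-\Lambda k(t)}\le2\beta$.

Define $t^*$ by replacing $s_i$ with a nearest net point to $\theta_i$ whenever $e_i>\varepsilon$. By (17),
$$|t_i^*-\theta_i|\le C\varepsilon,\qquad k(t^*)\le2Lr/\varepsilon,\qquad\|f_{t^*}-f_s\|_1\le Cr .$$
Thus $\operatorname{pen}(t^*)\le C\eta n_1r$ for small $\alpha$.

Let $\xi$ take values in $[0,1]$ and depend on at most $2L$ linear functionals of $x$. By (G3), its expectations $\mathsf E$ and $\mathsf E^*$, under class $i$ of $\vartheta$ and of $(t^*,\hat\Sigma)$, satisfy
$$\mathsf E\xi\le(1+\eta)\mathsf E^*\xi+\beta,\qquad\mathsf E^*\xi\le(1+\eta)\mathsf E\xi+\beta.\tag{18}$$
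The same inequalities hold for the mixtures.

*Selection.* We use the bounded tests of Baraud and Birgé [17]. On the third block put
$$T(t,t')=\frac1{16}\sum_x\xi_{t,t'}(x),\qquad\xi_{t,t'}=\frac{\sqrt{f_{t'}}-\sqrt{f_t}}{\sqrt{f_{t'}}+\sqrt{f_t}} .$$
Let $\hat t$ minimize $\operatorname{pen}(t)+\max_{t'}\{T(t,t')-\operatorname{pen}(t')\}$. The new rule is the plug-in rule of $(\hat t,\hat\Sigma)$.

The function $\xi=\xi_{t^*,t}$ depends on at most $2L$ linear functionals. Write $h_t^2=h^2(f_t,f_{t^*})$. Under $f_{t^*}$ we have
$$\mathsf E^*\xi=-\tfrac12h_t^2+\tfrac14\int(\sqrt{f_t}-\sqrt{f_{t^*}})^2\xi\le-\tfrac14h_t^2,\qquad\mathsf E^*\xi^2\le h_t^2,\qquad\mathsf E^*|\xi|\le\|f_t-f_{t^*}\|_1 .$$
Apply (18) to $\xi_+$, $\xi_-$ and $\xi^2$, and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives
$$\ln\mathsf Ee^{\xi/16}\le-h_t^2/128+\eta\|f_t-f_{t^*}\|_1+\beta .$$
By Markov's inequality and a union bound over $t\ne t^*$, except with probability $3\beta$ all candidates satisfy
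$$T(t^*,t)\le-n_1h_t^2/128+\operatorname{pen}(t)+\operatorname{pen}(t^*)+n_1\beta .$$
The criterion at $t^*$ is thus at most $2\operatorname{pen}(t^*)+n_1\beta$. By antisymmetry of $T$, the criterion at $\hat t$ is at least $n_1h_{\hat t}^2/128-2\operatorname{pen}(t^*)-n_1\beta$. Hence $h_{\hat t}^2\le C(\eta r+\beta)$.

Apply Theorem 1 to the models $(t^*,\hat\Sigma)$ and $(\hat t,\hat\Sigma)$. Both the new rule and the true Bayes rule depend on at most $L$ linear functionals, so (18) transfers their errors between $\vartheta$ and $(t^*,\hat\Sigma)$. We obtain
$$r_{\rm new}\le(1+\eta)\big[(1+\delta)\big((1+\eta)r_0+\beta\big)+CC_\delta(\eta r+\beta)\big]+\beta .$$
For small $\eta$ and $\alpha$ this implies (16). □

## 7. EXAMPLES AND LIMITS OF THE RESULTS

**Theorem 4.**

*(a) Let $L$ be even, $N\ge100$ and $n\le LN/200$. Every rule has $r(n)-r_0\ge1/20$ for some Fisher model, even if the sample is classified and $\Sigma=I$ is known.*

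*(b) Let $L=3$, $N=1$ and $\Sigma=1$, and replace equal priors by the known priors $(\frac14,\frac14,\frac12)$. There is $c_0>0$ such that, for every $n$, every rule based on an unclassified sample has $r(n)-r_0\ge c_0$ for some distinct means.*

*(c) For small $\delta$, the constant in Theorem 1 must satisfy $C_\delta\ge\exp(c_0\delta^{-2/3})$.*

*Proof.* (a) Take $L/2$ pairs of means $b_k\pm\mu_k$. The $b_k$ are known and far apart, and the $\mu_k$ are independent $\mathcal N(0,I/N)$. As the distances between the $b_k$ grow, the mean Bayes error is at most $\mathsf E\Phi(-|\mu_1|)+o(1)\le1/4+o(1)$.

Given the classified sample, $\mu_k\sim\mathcal N(m_k,v_kI)$, with $v_k\le1/N$ and $\mathsf E|m_k|^2\le2n/(LN)\le1/100$. For a decision region $V$, let $p_V^\pm$ be its probabilities under the two classes of pair $k$. Since $|\nabla_{\mu_k}p_V^\pm|^2\le p_V^\pm$, the Gaussian Poincaré inequality bounds the sum over $V$ of the posterior variances by $1/N$, for each sign. So the largest deviation of $p^\pm_V$ from its posterior mean has expectation at most $1/10$.

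The posterior means are probabilities under two Gaussian laws at total variation distance at most $|m_k|$. Thus
$$\mathsf E\max_{V\ne V'}(p_V^++p_{V'}^-)\le1+0.1+0.2 .$$
The mean error is at least $0.35$, which proves (a).

(b) The means $(-1,-1,1)$ and $(1,1,-1)$ give the same mixture. Class 3 is the most probable one exactly for $x>-\frac12\ln2$ in the first model, and exactly for $x<\frac12\ln2$ in the second.

A partition with small excess error in the first model has a region containing most of $[-0.1,0.1]$ and little of $[-2,-1]$. A partition with small excess error in the second has a region containing most of both intervals. No partition has both. So the sum of the two excess errors is bounded below. For fixed $n$, a small perturbation makes the means distinct.

(c) Take $N=1$, unit variance, and the two families of means $is$ and $(i+\frac12)s$, $i\in S$. Let $L\to\infty$. The Bayes accuracy tends to $2\Phi(s/2)-1$, and the accuracy of the shifted rule tends to $\Phi(s)-\frac12$. Their difference is asymptotic to $s^3/(8\sqrt{2\pi})$ as $s\to0$. By Poisson summation, the limit of $h^2$ is $O(e^{-4\pi^2/s^2})$. Take $s=C\delta^{1/3}$ in (11). □

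For even $L$, $N\ge100$ and $\delta<1/40$, Theorems 3 and 4(a) determine the least sample size at which (15) holds for all Fisher models. It lies between $LN/200$ and $C_\delta LN\ln^4(LN/\rho)$. In this worst-case sense, not knowing the class indices and the covariance matrix costs only logarithmic factors and a factor depending on $\delta$. Part (c) shows that $\delta$ cannot be removed from (11). The true growth of $C_\delta$, and the case of class-dependent covariance matrices, remain open.

## REFERENCES

1. Yu. S. Kharin and E. E. Zhuk, 'Asymptotical optimality in cluster analysis', *Appl. Stochastic Models Data Anal.*, **15**, 65–75 (1999).
2. Y. Lu and H. H. Zhou, 'Statistical and computational guarantees of Lloyd's algorithm and its variants', arXiv:1612.02099 (2016).
3. M. Ndaoud, 'Sharp optimal recovery in the two component Gaussian mixture model', *Ann. Statist.*, **50** (2022).
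4. J. Chen and Y. Yang, 'Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components', arXiv:2612.33677 (2026).
5. D. Davis, M. Díaz and K. Wang, 'Clustering a mixture of Gaussians with unknown covariance', arXiv:2110.01602 (2021).
6. O. Regev and A. Vijayaraghavan, 'On learning mixtures of well-separated Gaussians', *Proc. FOCS* (2017).
7. J. Kwon and C. Caramanis, 'The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians', *Proc. COLT* (2020).
8. N. Doss, Y. Wu, P. Yang and H. H. Zhou, 'Optimal estimation of high-dimensional Gaussian location mixtures', *Ann. Statist.*, **51** (2023).
9. H. Nguyen, D. Le, A. Rinaldo and N. Ho, 'On the geometry of separation in finite Gaussian mixtures', arXiv:2606.16179 (2026).
10. E. Romanov, T. Bendory and O. Ordentlich, 'On the role of channel capacity in learning Gaussian mixture models', *Proc. COLT* (2022).
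11. T. Royen, 'A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions', *Far East J. Theor. Stat.*, **48**, 139–145 (2014).
12. L. Devroye, A. Mehrabian and T. Reddad, 'The total variation distance between high-dimensional Gaussians with the same mean', arXiv:1810.08693 (2018).
13. L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, New York, 2001.
14. W. H. Wong and X. Shen, 'Probability inequalities for likelihood ratios and convergence rates of sieve MLEs', *Ann. Statist.*, **23**, 339–362 (1995).
15. D. L. Donoho and M. Gasko, 'Breakdown properties of location estimates based on halfspace depth and projected outlyingness', *Ann. Statist.*, **20**, 1803–1827 (1992).
16. P. W. Goldberg and M. R. Jerrum, 'Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers', *Machine Learning*, **18**, 131–148 (1995).
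17. Y. Baraud and L. Birgé, 'Rho-estimators revisited: general theory and applications', *Ann. Statist.*, **46**, 3767–3804 (2018).
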